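\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
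\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Many Blocks Does Graphon Mean-Field Control Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block graphon mean-field control (block GMFC) simplifies cooperative multi-agent reinforcement learning by grouping $N$ agents into $M$ blocks and planning for the blocks. We determine its worst-case loss on arbitrary graphs of maximum degree at most $d$, with interactions scaled by $1/d$ and block weights obtained by averaging. Let
$\delta=\min\{1,\sqrt{\log(2N/d)/\log(2M)}\}$.
For Lipschitz tasks with finitely many states and actions that satisfy the usual discount condition $\gamma(1+L_P)<1$, a partition computed in polynomial time from the graph alone loses $\mathcal O(\delta)$ against the best centralized controller. Conversely, we construct one fixed task such that, for all large $d$ and all $M\le N^{1/50}$, some graph forces a loss of order $\delta$ for every partition, including partitions tailored to the task. The worst-case number of blocks needed for a small loss $\eps$ therefore satisfies $\log M\asymp\min\{\log N,\ \eps^{-2}\log(2N/d)\}$ whenever $d\ge C\eps^{-2}$. The obstruction is that averaging creates spurious eigenvalues, which the planner exploits. If the averaging error is penalized, a task-dependent partition with $\exp(\mathcal O(\log^2(1/\eps)))$ blocks achieves loss $\eps+\mathcal O(d^{-1/2})$ on every graph.
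\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) is used to model traffic, communication networks and the containment of epidemics. Its joint state space grows exponentially with the number $N$ of agents. When all agents interact in the same way, mean-field control replaces the joint state by a probability distribution, at a cost that vanishes as $N$ grows \cite{CLT,GGWX,MP}. The same approach works for a fixed number of homogeneous classes \cite{MAAU}.

Graphons extend mean-field theory to nonuniform interactions \cite{CH,CK}. Hu, Wei, Yan and Zhang \cite{HWYZ} introduced discrete-time graphon mean-field control (GMFC) for cooperative MARL, together with a finite-dimensional version called block GMFC. One divides the agents into $M$ blocks, solves the mean-field problem in which each block is homogeneous, and gives every agent the policy of its block. For dense graphs with a Lipschitz limit, and for policies that are Lipschitz in the agent's label, they bound the discretization error by $\mathcal O(1/M)$. They leave sparse graphs as an open direction.

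Later work has developed the limit theory of non-exchangeable control \cite{CaoL,Djete,MekP} and methods that subsample neighbors \cite{AHLW}. Sparse graphs have been treated through local limits \cite{FCK,SC} and local-global limits \cite{JNT}. For diffusions on graphs of large degree, Jackson and Lacker \cite{JL} compare centralized and distributed controls under convexity or a short horizon. These works do not determine how many blocks a general network requires, although this number governs the size of the problem that block GMFC hands to a learning algorithm.

Graph theory gives partial information. The weak regularity lemma \cite{FK} approximates a dense graph to within $\eps$ in cut norm using $2^{\mathcal O(\eps^{-2})}$ blocks, and Conlon and Fox \cite{CF} showed that this is optimal. Their lower bound does not transfer to control, because a partition can be far from regular and still solve a given task. Max-Cut, for example, is solved exactly by block GMFC with the two sides of an optimal cut as blocks. One could therefore hope that a few well-chosen blocks always suffice.

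\paragraph{Our Work}
We consider all graphs with $N$ vertices and maximum degree at most $d$, and tasks that satisfy the Lipschitz and discount conditions of \cite{HWYZ}. We assume no limit graphon and no regularity of policies. Block weights are average edge densities, and the benchmark is the best centralized controller.

Our main result is that the worst-case loss of block GMFC with the best partition into $M$ blocks has order
\begin{equation}\label{eq:delta}
\delta=\delta(N,d,M):=\min\Big\{1,\sqrt{\frac{\log(2N/d)}{\log(2M)}}\Big\},
\end{equation}
provided that $d$ exceeds a constant and $M\le N^{1/50}$. The upper bound (Theorem \ref{thm:upper}) is attained by a partition that ignores the task and is computed in polynomial time. The lower bound (Theorem \ref{thm:lower}) holds for a single, specially constructed task, and for every partition. On the hard graphs, nine distinct decision rules earn $99\%$ of the optimal value, while block GMFC earns at most $1\%$. For a fixed small loss and large $d$, it follows that a bounded number of blocks always suffices if and only if $d=\Omega(N)$, and that $N^{o(1)}$ blocks always suffice if and only if $d=N^{1-o(1)}$.

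Three further results accompany these bounds. The mean-field approximation itself has error $\mathcal O(d^{-1/2})$ on every graph, with no convexity assumption (Theorem \ref{thm:mf}). On dense graphs, no choice of block weights or learning algorithm improves the order \eqref{eq:delta} if the partition ignores the task and $M$ is at most a small power of $N$ (Theorem \ref{thm:oblivious}). Finally, if the partition may depend on the task and the averaging error is penalized, the required number of blocks is independent of $N$ and $d$ (Theorem \ref{thm:penalized}). This last result is an existence statement.

The main new ingredient is the lower bound construction. We build a network for which every small partition that can express a good policy has an averaged model with an eigenvalue where the network has a spectral gap. This effect is known in numerical analysis as spectral pollution \cite{DP}. We make it unavoidable by using Kazhdan's property (T) as in the dimension expanders of Lubotzky and Zelmanov \cite{LZ}. High-dimensional geometric graphs were used earlier as hard examples for regularity \cite{LS} and for Max-Cut \cite{FS}. The upper bound uses the known entropy increment method \cite{Fox,Tao}. The proof of Theorem \ref{thm:mf} combines a comparison of Bellman equations, as in \cite{MP}, with the duality and symmetrization arguments used to subsample constraint satisfaction problems \cite{AVKK,RV}; see also \cite{BHHS,BK}. The penalty is an instance of pessimism in model-based learning \cite{MOPO}.

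\paragraph{Outline}
Section \ref{sec:model} defines the multi-agent system, GMFC and block GMFC. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} lists the questions that remain.

\section{Mean-Field MARL on Arbitrary Graphs}\label{sec:model}

\subsection{Preliminary: Graphon Theory}

Let $\Ic=[0,1]$. A \emph{kernel} is a symmetric step function $H:\Ic^2\to[0,\infty)$ such that $\int H(\alpha,\alpha')\,d\alpha'\le1$ for all $\alpha$. We identify it with the operator $(Hf)^\alpha=\int H(\alpha,\alpha')f^{\alpha'}d\alpha'$, applied coordinatewise to vector-valued functions. For such functions, $\|f\|_1$ is the integral of the $\ell^1$ norm. For an operator $A$ put
\[
\|A\|=\sup_{f:\Ic\to[-1,1]}\|Af\|_1 .
\]
This is the cut norm up to a factor of $4$. It is invariant under taking adjoints, and composing $A$ with a kernel or a conditional expectation does not increase it. We write $\|\cdot\|_{\op}$ for the operator norm on a Hilbert space.

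For integers $1\le d\le N$, let $\Gc(N,d)$ be the set of simple graphs on $[N]$ with maximum degree at most $d$. Identify agent $i$ with the interval $(\frac{i-1}N,\frac iN]$. A graph $G\in\Gc(N,d)$ with adjacency matrix $\xi$ defines the kernel that equals $\frac Nd\xi_{ij}$ on the product of the intervals $i$ and $j$. The letter $W$ always denotes this kernel.

For a finite partition $\Qc$ of $\Ic$ into finite unions of intervals, let $E_\Qc$ be the operator that averages over each block, and let $H_\Qc=E_\Qc HE_\Qc$.

\subsection{Cooperative MARL with Nonuniform Interactions}

For a finite set $\Sc$, let $\Pc(\Sc)$ be the set of probability measures on $\Sc$ and $\Bc(\Sc)$ the set of nonnegative measures of mass at most one. A \emph{task} consists of finite state and action spaces $\Sc$ and $\Ac$, an initial law $\mu\in\Pc(\Sc)$, a discount factor $\gamma\in(0,1)$, a transition law $P(\cdot|s,h,a)$ and a reward $r(s,h,a)$, where $h\in\Bc(\Sc)$. The following conditions, taken from \cite{HWYZ}, are in force throughout.

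\begin{Assumption}\label{ass}
We have $|r|\le M_r$ and $\gamma(1+L_P)<1$, and for all $s,a,h,h'$,
\[
|r(s,h,a)-r(s,h',a)|\le L_r\|h-h'\|_1,\qquad
\|P(\cdot|s,h,a)-P(\cdot|s,h',a)\|_1\le L_P\|h-h'\|_1 .
\]
\end{Assumption}

On $G\in\Gc(N,d)$, the initial states are independent with law $\mu$. At time $t$, agent $i$ is exposed to the neighborhood measure
\[
h^i_t=\frac1d\sum_j\xi_{ij}\delta_{s^j_t}.
\]
It takes an action $a^i_t$, earns $r(s^i_t,h^i_t,a^i_t)$ and moves according to $P(\cdot|s^i_t,h^i_t,a^i_t)$. Given the history and the actions, the moves are independent. The case $d=N$ is the scaling of \cite{HWYZ}. The payoff of a policy $\pi$ is
\[
J_N(G,\pi)=\frac1N\sum_{i=1}^N\E\sum_{t\ge0}\gamma^tr(s^i_t,h^i_t,a^i_t).
\]
Let $V_N(G)$ be its supremum over all \emph{centralized} policies, which choose the joint action using the entire history of all agents. The \emph{loss} of $\pi$ is $V_N(G)-J_N(G,\pi)$. A policy is \emph{local} if the agents draw their actions independently from laws $\pi^i_t(\cdot|s^i_t)$.

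Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $|\Sc|$, $\gamma$, $M_r$, $L_r$ and $L_P$. They may change from line to line.

\subsection{Graphon Mean-Field Control}

Let $H$ be a kernel and $\pi=(\pi^\alpha_t(a|s))$ a policy ensemble, measurable in $\alpha\in\Ic$. Its \emph{flow} $(\mu_t)$ starts from $\mu^\alpha_0=\mu$, and its flow and payoff are given by
\begin{align}
\mu^\alpha_{t+1}&=\sum_{s,a}\mu^\alpha_t(s)\pi^\alpha_t(a|s)P(\cdot|s,h^\alpha_t,a),\label{eq:flow}\\
J(H,\pi)&=\sum_{t\ge0}\gamma^t\int_\Ic\sum_{s,a}\mu^\alpha_t(s)\pi^\alpha_t(a|s)\,r(s,h^\alpha_t,a)\,d\alpha,\label{eq:payoff}
\end{align}
where $h_t=H\mu_t$. The GMFC value is $V(H)=\sup_\pi J(H,\pi)$. We identify local policies with ensembles that are constant on each agent's interval.

\begin{Definition}
Let $\Qc$ be a partition of the agents. A \emph{block policy} is a local policy that is constant on each block of $\Qc$. \emph{Block GMFC} is the problem of maximizing $J(W_\Qc,\pi)$ over block policies.
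\end{Definition}

A maximizer exists by compactness. In \cite{HWYZ}, the blocks are intervals and the weights are values of a Lipschitz graphon at grid points. Those weights differ from block averages by $\mathcal O(1/M)$. We use averages because they remain meaningful for an arbitrary graph. Theorem \ref{thm:oblivious} covers all choices of weights.

\section{Main Results}\label{sec:main}

\subsection{Approximation}

The first step replaces the random system by GMFC on the same graph. It needs a large $d$, but no lower bound on the density $d/N$.

\begin{Theorem}[Mean-Field Error]\label{thm:mf}
Under Assumption \ref{ass}, every $G\in\Gc(N,d)$ and every local policy $\pi$ satisfy
\[
|J_N(G,\pi)-J(W,\pi)|\le\frac C{\sqrt d},\qquad |V_N(G)-V(W)|\le\frac C{\sqrt d}.
\]
\end{Theorem}

The rate is optimal. On a $d$-regular graph, let the states be redrawn as fair signs at every step, and let $r=a\,(h(1)-h(-1))$ with $a=\pm1$. Then $V(W)=0$ and all local policies earn zero, whereas $V_N(G)\ge c/\sqrt d$.

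\subsection{Algorithm Design}

Alon and Naor \cite{AN} gave a deterministic polynomial-time algorithm which, for a real matrix $A$, finds sign vectors $f,g$ with $\langle g,Af\rangle\ge c_0\|A\|$, where $c_0>0$ is an absolute constant. We use it to choose the blocks.

\begin{algorithm}[H]
\caption{Choice of blocks}\label{alg}
\begin{algorithmic}
\State \textbf{Input} $G\in\Gc(N,d)$ and an integer $M\le N$
\State \textbf{Initialize} $\Qc_0=\{[N]\}$
\For{$j=0$ to $\lfloor\log_4M\rfloor$}
\State Find sign vectors $f,g$ with $\delta_j:=\langle g,(W-W_{\Qc_j})f\rangle\ge c_0\|W-W_{\Qc_j}\|$
\State Split the blocks of $\Qc_j$ according to the values of $(f,g)$ to obtain $\Qc_{j+1}$
\EndFor
\State \textbf{Return} the partition $\Qc_j$ with the smallest $\delta_j$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Upper Bound]\label{thm:upper}
Let $G\in\Gc(N,d)$ and $1\le M\le N$. Algorithm \ref{alg} runs in polynomial time and returns at most $M$ blocks. For every task satisfying Assumption \ref{ass}, every optimal policy of the resulting block GMFC has loss at most $C\delta(N,d,M)$.
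\end{Theorem}

\subsection{Lower Bounds}

The next theorem shows that neither knowledge of the task nor unlimited computation leads to better blocks in the worst case.

\begin{Theorem}[Lower Bound for Every Partition]\label{thm:lower}
For every $\gamma\in(0,1)$ there are a task satisfying Assumption \ref{ass} with $L_P=0$ and constants $c,d_0>0$ with the following property. Whenever $d_0\le d\le N$ and $1\le M\le N^{1/50}$, there is a graph $G\in\Gc(N,d)$ such that:
\begin{enumerate}
\item[(i)] $V_N(G)\ge c\,\delta(N,d,M)$, and a stationary local policy with at most nine distinct decision rules earns at least $0.99\,V_N(G)$;
\item[(ii)] for every partition into at most $M$ blocks, every optimal policy of block GMFC earns at most $0.01\,V_N(G)$ on $G$.
\end{enumerate}
\end{Theorem}

In this task each agent makes only one decision that matters. The theorem therefore also applies to the stationary policies used in \cite{HWYZ}.

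For a given task, let $M^*(\eps,N,d)$ be the least $M$ such that every graph in $\Gc(N,d)$ has a partition into at most $M$ blocks for which all optimal policies of block GMFC have loss at most $\eps$.

\begin{Corollary}[Number of Blocks]\label{cor}
For every task satisfying Assumption \ref{ass} there is a constant $C$ such that, for $\eps\in(0,1)$ and $C\eps^{-2}\le d\le N$,
\[
\log M^*(\eps,N,d)\le C\min\{\log N,\ \eps^{-2}\log(2N/d)\}.
\]
For the task of Theorem \ref{thm:lower} and all sufficiently small $\eps$, the reverse inequality holds in the same range, with a constant $c>0$ in front of the minimum.
\end{Corollary}

If the blocks are fixed before the task is known, the lower bound on dense graphs holds however the block policy is obtained.

\begin{Theorem}[Lower Bound for Task-Independent Blocks]\label{thm:oblivious}
Let $\gamma\in(0,1)$ and $L_P>0$ satisfy $\gamma(1+L_P)<1$. There are spaces $\Sc,\Ac$ and constants $M_r,L_r,c,N_0>0$ such that, for $N\ge N_0$ and $1\le M\le N^c$, some $G\in\Gc(N,N)$ has the following property. For every partition into at most $M$ blocks, there is a task with these spaces and constants on which every block policy has loss at least $c/\sqrt{\log(2M)}$.
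\end{Theorem}

\subsection{Penalized Block GMFC}

By Theorem \ref{thm:lower}(i), block GMFC can fail even when its blocks contain a good policy. This suggests charging each policy for the averaging error along its own flow. For a block policy $\pi$ with flow $(\mu_t)$ on $W_\Qc$, define
\begin{equation}\label{eq:pen}
\underline J_\Qc(\pi)=J(W_\Qc,\pi)-\Lambda_0\sum_{t\ge0}\gamma^t\|(W-W_\Qc)\mu_t\|_1,
\qquad
\Lambda_0=L_r+\frac{\gamma L_P(M_r+L_r)}{1-\gamma(1+L_P)}.
\end{equation}
Evaluating the penalty requires the number of neighbors that each agent has in each block.

\begin{Theorem}[Penalized Blocks]\label{thm:penalized}
For every task satisfying Assumption \ref{ass}, every $G\in\Gc(N,d)$ and every $\eps\in(0,\frac12)$, there is a partition $\Qc$ with at most $\exp(C\log^2(1/\eps))$ blocks such that every maximizer of $\underline J_\Qc$ has loss at most $\eps+C/\sqrt d$.
\end{Theorem}

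The proof builds this partition from an optimal flow, so it does not give an efficient way to find it. Theorem \ref{thm:lower} shows that the penalty cannot be dropped, and Theorem \ref{thm:oblivious} shows that the dependence on the task cannot be dropped.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:mf}}

We begin with two elementary lemmas. Both remain valid when the initial law depends on $\alpha$, provided that in the second it is constant on blocks. Given any fields $h_t:\Ic\to\Bc(\Sc)$, equations \eqref{eq:flow}--\eqref{eq:payoff} define a \emph{frozen} flow $(\nu_t)$ and a frozen payoff $J^h(\pi)$.

\begin{Lemma}\label{lem:stab}
Let $(\mu_t)$ be the flow of $\pi$ on a kernel $H$, and let $D=\sum_t\gamma^t\|H\nu_t-h_t\|_1$. Then
\[
\sum_t\gamma^t\|\mu_t-\nu_t\|_1\le CD,\qquad |J(H,\pi)-J^h(\pi)|\le\Lambda_0D .
\]
In particular, $|J(H,\pi)-J(H',\pi)|\le C\|H-H'\|$ for all kernels $H,H'$.
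\end{Lemma}

\begin{proof}
Put $e_t=\|\mu_t-\nu_t\|_1$ and $D_t=\|H\nu_t-h_t\|_1$. Then $e_0=0$ and $\|H\mu_t-h_t\|_1\le e_t+D_t$. Hence $e_{t+1}\le(1+L_P)e_t+L_PD_t$, which gives
\[
\sum_t\gamma^te_t\le\frac{\gamma L_P}{1-\gamma(1+L_P)}D .
\]
The rewards at time $t$ differ by at most $M_re_t+L_r(e_t+D_t)$, and summing proves the second bound. For the last claim, let $h$ be the fields generated by $\pi$ on $H'$. Then $D_t\le|\Sc|\,\|H-H'\|$.
\end{proof}

\begin{Lemma}\label{lem:avg}
Suppose that $H=H_\Qc$ and that $\pi$ has flow $(\mu_t)$ on $H$. Then some ensemble that is constant on the blocks of $\Qc$ has flow $(E_\Qc\mu_t)$ and the same payoff.
\end{Lemma}

\begin{proof}
Take $\tilde\pi_t(a|s)=E_\Qc[\mu_t(s)\pi_t(a|s)]/E_\Qc[\mu_t(s)]$, defined arbitrarily on a block where the denominator vanishes. The field $H\mu_t=HE_\Qc\mu_t$ is constant on blocks. Averaging \eqref{eq:flow} over each block identifies the flow by induction, and averaging \eqref{eq:payoff} identifies the payoff.
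\end{proof}

Thus block GMFC has value $V(W_\Qc)$, and $V(W)$ is attained by a local policy. For $\nu=(\nu^i)\in\Pc(\Sc)^N$, let $F(\nu)$ be the GMFC value on $W$ with initial laws $\nu^i$. The next lemma says that a planner gains little by seeing the realized states.

\begin{Lemma}\label{lem:reveal}
If $s^i\sim\nu^i$ are independent and $\delta_s=(\delta_{s^i})_{i\in[N]}$, then $\E F(\delta_s)\le F(\nu)+C/\sqrt d$.
\end{Lemma}

\begin{proof}
Let $g=(g^i_t)$ range over arrays with entries in $\Pc(\Sc)$, and $q=(q^i_t)$ over arrays with entries in $[-\Lambda_0,\Lambda_0]^\Sc$. For a local policy $\pi$ with frozen flow $(\nu_t)$ in the fields $h=Wg$, set
\[
\mathcal L(g,\pi,q)=J^h(\pi)+\sum_t\gamma^t\langle q_t,W\nu_t-Wg_t\rangle .
\]
Lemma \ref{lem:stab} gives $\min_q\mathcal L\le J(W,\pi)$, with equality when $g$ is the flow of $\pi$. Therefore $F(\nu)=\sup_g\max_\pi\min_q\mathcal L$.

For fixed $g$, the state-action laws $(\nu^i_t(s)\pi^i_t(a|s))$ form a compact convex set in the product topology, defined by the linear constraints \eqref{eq:flow}. The function $\mathcal L$ is continuous, and it is affine in these laws and in $q$. By the minimax theorem we may exchange $\max_\pi$ and $\min_q$. Since $W$ is symmetric, the maximization then separates over agents:
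\[
F(\nu)=\sup_g\min_q\Big\{\frac1N\sum_i\sum_s\nu^i(s)\,v\big(s;(Wg)^i,(Wq)^i\big)-\sum_t\gamma^t\langle q_t,Wg_t\rangle\Big\}.
\]
Here $v(s;h,p)$ is the optimal value of one agent who starts at $s$, faces the fields $(h_t)$ and receives the extra reward $p_t(s_t)$ at time $t$. The last term in the braces does not depend on $\nu$. Subtracting the formulas for $\delta_s$ and $\nu$ and symmetrizing, we obtain
\begin{equation}\label{eq:sym}
\E F(\delta_s)-F(\nu)\le\frac2N\,\E\sup_{g,q}\sum_i\sigma_i\,v\big(s^i;(Wg)^i,(Wq)^i\big),
\end{equation}
where the $\sigma_i$ are independent fair signs.

Under a fixed single-agent policy, replacing $h$ by $h'$ changes the law at time $t$ by at most $L_P\sum_{u<t}\|h_u-h'_u\|_1$. As $|p_t(s)|\le\Lambda_0$, the Cauchy--Schwarz inequality yields
\[
|v(s;h,p)-v(s;h',p')|\le C\Big(\sum_t\gamma^t\big(\|h_t-h'_t\|_2^2+\|p_t-p'_t\|_2^2\big)\Big)^{1/2}.
\]
Maurer's contraction inequality \cite{Maurer} states that, for $L$-Lipschitz functions $\psi_i$ on $\ell^2$ and any set of tuples $(y_i)$ of vectors in $\ell^2$,
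\[
\E\sup\sum_i\sigma_i\psi_i(y_i)\le\sqrt2\,L\;\E\sup\sum_{i,k}\sigma_{ik}y_{ik},
\]
with independent fair signs $\sigma_{ik}$. Apply it conditionally on $(s^i)$, with the coordinates $\gamma^{t/2}(Wg_t)^i(s)$ and $\gamma^{t/2}(Wq_t)^i(s)$. Bounding the supremum separately for each coordinate and summing $\gamma^{t/2}$, we find that \eqref{eq:sym} is at most
\[
\frac CN\,\E\sup_{|f|\le1}\sum_i\sigma_i(Wf)^i
=\frac CN\sum_j\E\Big|\frac1d\sum_i\xi_{ij}\sigma_i\Big|\le\frac C{\sqrt d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Let $\pi$ be local, with flow $(\mu_t)$ on $W$. Couple agent $i$ with a copy that moves in the deterministic fields $(W\mu_t)^i$. The two start together. Until their states separate, they take the same actions and their transitions are maximally coupled. Using conditionally independent couplings for different agents makes the copies independent, with laws $\mu^i_t$.

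Let $e_t$ be the expected fraction of pairs that have separated by time $t$. A second moment bound for the copies gives
\[
\frac1N\sum_i\E\|h^i_t-(W\mu_t)^i\|_1\le2e_t+\sqrt{|\Sc|/d}.
\]
Hence $e_{t+1}\le(1+L_P)e_t+\frac12L_P\sqrt{|\Sc|/d}$, and so $e_t\le(1+L_P)^t\sqrt{|\Sc|/d}$. The expected rewards at time $t$ differ by at most $C(e_t+d^{-1/2})$. Summing proves the first inequality, and it follows that $V_N(G)\ge V(W)-C/\sqrt d$.

Now take a centralized policy. Condition on the history through the joint action at time $t$, and let $R_t$ be the average reward at that time. The next states are independent, with some laws $\nu$. A GMFC planner starting from $\delta_{s_t}$ can use the same joint action, so $R_t+\gamma F(\nu)\le F(\delta_{s_t})$. By Lemma \ref{lem:reveal},
\[
\E\big[R_t+\gamma F(\delta_{s_{t+1}})\big]\le\E F(\delta_{s_t})+C/\sqrt d .
\]
Multiply by $\gamma^t$ and sum over $t$. Applying Lemma \ref{lem:reveal} once more at time $0$ gives $V_N(G)\le V(W)+C/\sqrt d$.
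\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:mf} and Lemmas \ref{lem:stab} and \ref{lem:avg}, an optimal policy $\pi$ of block GMFC for any partition $\Qc$ satisfies
\begin{equation}\label{eq:loss}
V_N(G)-J_N(G,\pi)\le C\big(\|W-W_\Qc\|+d^{-1/2}\big).
\end{equation}
For $M\le N$ we have $\log(2M)\le\log(2N/d)+\log d$, and therefore
\begin{equation}\label{eq:dd}
\delta^2\ge\frac1{1+\log_2d}\ge\frac1d .
\end{equation}
The partition $\Qc_j$ has at most $4^j$ blocks, and there are $\mathcal O(\log N)$ iterations. It remains to show that the output satisfies $\|W-W_\Qc\|\le C\delta$.

We may assume $w:=\iint W>0$. Put $S_j=\iint W_{\Qc_j}\log W_{\Qc_j}$. Since $w\le1$ and $W\le N/d$,
\[
S_j-S_0\le w\log(N/d)-w\log w\le\log(2N/d).
\]
The vectors $f,g$ found in step $j$ are constant on the blocks of $\Qc_{j+1}$. Thus $\delta_j=\langle g,(W_{\Qc_{j+1}}-W_{\Qc_j})f\rangle$, and Pinsker's inequality gives
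\[
S_{j+1}-S_j=\iint W_{\Qc_{j+1}}\log\frac{W_{\Qc_{j+1}}}{W_{\Qc_j}}
\ge\frac1{2w}\Big(\iint|W_{\Qc_{j+1}}-W_{\Qc_j}|\Big)^2\ge\frac{\delta_j^2}2 .
\]
Hence $\min_j\delta_j^2\le2\log(2N/d)/(1+\lfloor\log_4M\rfloor)$. Finally, $\|W-W_{\Qc_j}\|\le\min\{2,\delta_j/c_0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We construct a kernel on eight copies of the cube $\{\pm1\}^n$, with $n\asymp\log(2M)$. The task rewards a large cut, which the blocks can express only if they resolve some direction of $\R^n$. It also offers a much larger reward for exhibiting an eigenfunction with an eigenvalue in a prescribed interval. On the true kernel that interval lies in a spectral gap, and a substantial attempt to claim this reward is costly. We show that every small partition that resolves a direction puts an eigenvalue into the gap.

We need four preliminary lemmas. The first passes from kernels to graphs.

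\begin{Lemma}\label{lem:graph}
Let $H$ be a kernel that is constant on the products of $K$ intervals partitioning $\Ic$. If $H\le N/d$ and $H1\le\frac12$, then some $G\in\Gc(N,d)$ satisfies $\|W-H\|\le20/\sqrt d+4K/N$.
\end{Lemma}

\begin{proof}
Let $E$ average over the agents' intervals, and let $\bar H=EHE$. A function $Hf$ is constant on all but at most $K$ of these intervals. Hence $\|EH-H\|\le2K/N$, and taking adjoints gives $\|\bar H-H\|\le4K/N$.

Join each pair $i<j$ independently with probability $p_{ij}=d\bar H_{ij}/N$. For fixed sign vectors $f,g$, the sum $\sum_{i<j}(\xi_{ij}-p_{ij})(f_ig_j+f_jg_i)$ has variance at most $2Nd$ and terms bounded by $2$. By Bernstein's inequality it exceeds $10N\sqrt d$ with probability at most $e^{-5N}$. There are $4^N$ choices of $(f,g)$, and the diagonal of $\bar H$ contributes at most $1/d$ to the norm. So with probability greater than $\frac12$, the step function $\frac Nd\xi$ is within $10/\sqrt d+1/d$ of $\bar H$.

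Each degree $D$ has mean and variance at most $d/2$, so $\E[D\mathbf 1_{D>d}]\le4\operatorname{Var}(D)/d\le2$. With probability at least $\frac12$, at most $4N$ edges meet a vertex of degree greater than $d$. Choose an outcome with both properties and delete those edges. The deletion costs at most $8/d$ in norm.
\end{proof}

The second lemma is a standard bound on how much $M$ blocks can reveal about a point of the cube.

\begin{Lemma}\label{lem:info}
Let $x$ be uniform on $\{\pm1\}^n$ and let $Z$ be a random variable with at most $M$ values. Put $y=\E[x|Z]$ and $\Sigma=\E[yy^\top]$. Then $0\preceq\Sigma\preceq I$ and $\tr\Sigma\le2\log M$.
\end{Lemma}

\begin{proof}
The first claim follows from Jensen's inequality. On an event $\{Z=z\}$ of probability $q>0$, the vector $y$ is constant and
\[
e^{|y|^2}\le\E[e^{\langle y,x\rangle}|Z=z]\le e^{|y|^2/2}/q .
\]
Thus $|y|^2\le2\log(1/q)$, and $\tr\Sigma$ is at most twice the entropy of $Z$.
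\end{proof}

The third lemma produces the spurious eigenvalue. We use property (T) of $SL_3(\Z)$ in the following form \cite[Chapter 1]{BHV}. Let $g_1,\dots,g_6$ be its elementary generators. There is $\kappa>0$ such that, in every orthogonal representation without nonzero invariant vectors, $\max_j\|g_jX-X\|\ge\kappa\|X\|$ for every vector $X$. Fix an absolute constant $\beta>0$ with $4\beta<\frac1{400}$ and $28\sqrt\beta<\kappa$.

\begin{Lemma}\label{lem:pollution}
Let $n=p^2+p+1$ for an odd prime $p$. There are signed permutation matrices $U_{kl}=U_{lk}^\top$ of size $n$, for $k,l\in[8]$, with $U_{kk}=I$ and the following property. Suppose that $0\preceq\Sigma_k\preceq I$ for $k\in[8]$, that $\|\Sigma_1\|_{\op}\ge\frac1{400}$, and that $\tr\Sigma_1\le n/4$. Then for some $k\ne l$ the matrix
\[
\tfrac12\big(\Sigma_k+U_{kl}\Sigma_lU_{kl}^\top\big)
\]
has an eigenvalue in $[\beta,1-\beta]$.
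\end{Lemma}

\begin{proof}
Let $\chi$ be the Legendre symbol modulo $p$. The real functions on $\F_p^3\setminus\{0\}$ with $f(tv)=\chi(t)f(v)$ for all $t\ne0$ form a space of dimension $n$. The group $SL_3(\Z)$ acts on it through its quotient $SL_3(\F_p)$. After one vector is chosen on each line, the generators act by signed permutation matrices $U_1,\dots,U_6$.

An operator that commutes with this action has an invariant matrix $A(v,w)$ with $A(tv,w)=A(v,tw)=\chi(t)A(v,w)$. If $v,w$ are linearly independent and $\chi(t)=-1$, some element of $SL_3(\F_p)$ maps $(v,w)$ to $(tv,w)$. This forces $A(v,w)=0$. Also, $A(v,v)$ is constant by transitivity. So the operator is scalar. Applying property (T) to conjugation on traceless matrices gives
\begin{equation}\label{eq:kazhdan}
\max_j\|U_jXU_j^\top-X\|_{\HS}\ge\kappa\,\big\|X-\tfrac{\tr X}nI\big\|_{\HS}
\quad\text{for all }X\in\R^{n\times n}.
\end{equation}
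Set $U_{2,j+2}=U_{j+2,2}^\top=U_j$ for $j\in[6]$, and let all other $U_{kl}$ be the identity.

Suppose that the conclusion fails. For $k\ne l$, put $A=\Sigma_k$, $B=U_{kl}\Sigma_lU_{kl}^\top$ and $S=(A+B)/2$. Then
\[
\tfrac12(A-A^2)+\tfrac12(B-B^2)+\tfrac14(A-B)^2=S-S^2\preceq\beta I .
\]
Each of the three terms on the left is positive semidefinite. Hence $A-A^2\preceq2\beta I$ and $\|A-B\|_{\op}\le2\sqrt\beta$.

The first inequality shows that $\Sigma_1$ is within $4\beta$ of an orthogonal projection $\Pi$ in operator norm. By the hypotheses on $\Sigma_1$, the rank $r$ of $\Pi$ satisfies $1\le r\le n/2$. The second inequality, applied to the pairs $(1,2)$, $(2,j+2)$ and $(j+2,1)$, gives
\[
\|U_j\Pi U_j^\top-\Pi\|_{\op}\le6\sqrt\beta+8\beta\le14\sqrt\beta .
\]
This difference has rank at most $2r$. So \eqref{eq:kazhdan} implies $14\sqrt{2\beta r}\ge\kappa\sqrt{r/2}$, contrary to the choice of $\beta$.
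\end{proof}

The fourth lemma supplies an averaging operator on the cube whose effect on linear functions is large, given the permitted density. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections of $L^2(\{\pm1\}^n)$ onto the constant and the linear functions.

\begin{Lemma}\label{lem:noise}
Let $n\ge13$, $\eta\in(0,\frac12]$ and $\rho=\min\{1,\sqrt{\log(24N/d)/n}\}$. There is a Markov operator $T$ on $\{\pm1\}^n$ whose density at $(x,x')$, relative to the uniform measure, depends only on $\langle x,x'\rangle$ and is at most $96N/d$, such that
\[
\|T-\Pi_0+\lambda\Pi_1\|_{\op}\le5\eta\lambda
\quad\text{for some }\lambda\in[\eta\rho/9,\eta].
\]
\end{Lemma}

\begin{proof}
Let $\zeta$ be uniform on the cube and $\bar\zeta$ the mean of its coordinates. By the Paley--Zygmund inequality, the event $e^{\rho n\bar\zeta}\ge\frac12\cosh^n\rho$ has probability at least
\[
\tfrac14(1+\tanh^2\rho)^{-n}\ge\tfrac14e^{-n\rho^2}\ge\frac d{96N}.
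\]
Since $\log\cosh\rho\ge\rho^2/3$ and $n\rho^2\ge\log24$, this event implies $\bar\zeta\ge\rho/9$. By symmetry, conditioning on $\bar\zeta\le-\rho/9$ gives a law with density at most $96N/d$. From now on $\zeta$ has this law. Put $\lambda_1=\E|\bar\zeta|$, so that $\lambda_1\ge\max\{\rho/9,1/n\}$.

Each coordinate of $\zeta$ has mean $-\lambda_1$. For a set $S$ of $j\ge2$ coordinates, use exchangeability and compare sampling indices with and without replacement. This gives
\[
\Big|\E\prod_{i\in S}\zeta_i\Big|\le\E|\bar\zeta|^j+j^2/n\le(1+j^2)\lambda_1 .
\]
Let $\omega$ be independent of $\zeta$ and have independent sign coordinates of mean $\eta$. Define $Tf(x)=\E f(x\zeta\omega)$, with coordinatewise products. The extra averaging preserves the density bound. The Walsh characters diagonalize $T$. The eigenvalue in degree one is $-\lambda$, where $\lambda=\eta\lambda_1$. In degree $j\ge2$ its absolute value is at most $\eta^{j-1}(1+j^2)\lambda\le5\eta\lambda$.
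\end{proof}

\paragraph{The kernel}
By Bertrand's postulate, we can choose $n$ as in Lemma \ref{lem:pollution} with
\begin{equation}\label{eq:n}
8\log M\le n\le32\log(2M).
\end{equation}
Divide $\Ic$ into $8\cdot2^n$ equal intervals labeled $(k,x)\in[8]\times\{\pm1\}^n$, and call $k$ the \emph{type}. For $f$ on $\Ic$, let $f_k(x)$ be its average over the interval $(k,x)$. Put $c_k(f)=\E_xf_k(x)$ and $v_k(f)=\E_x[xf_k(x)]$. With $T$ and $\lambda$ from Lemma \ref{lem:noise}, define
\begin{align*}
(H_0f)(k,x)&=\sum_l(Tf_l)(U_{lk}x)+(2k+\lambda)c_k(f),\\
(H_1f)(k,x)&=\sum_lc_l(f)+(2k+\lambda)c_k(f)-\lambda\Big\langle\sum_lU_{kl}v_l(f),x\Big\rangle .
\end{align*}
Both operators are self-adjoint, because $T$ is self-adjoint and commutes with signed permutations. Moreover,
\begin{equation}\label{eq:H01}
\|H_0-H_1\|_{\op}\le40\eta\lambda,\qquad (H_01)(k,x)=8+2k+\lambda .
\end{equation}
Let $\theta=10^{-3}$ and $H=\theta H_0$. Then $H$ is a kernel with $H1\le\frac12$ and $H\le8\theta(96N/d+17)\le N/d$.

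\paragraph{The task}
We will fix absolute constants $C_1$, $R$, $\eta$ and $\Lambda$, in this order, with $R$ a positive integer. Fix a finite $R^{-2}$-net of $[\beta,1-\beta]$. A \emph{test} is a pair $\tau=(\{k,l\},z)$, where $k\ne l$ are types and $z$ belongs to the net. We write $z_\tau=z$ and say that $k,l\in\tau$. An action $a=(k,b,(u_\tau)_\tau)$ has three parts:
\begin{itemize}
\item a declared type $k\in[8]$;
\item a cut variable $b\in\{-1,0,1\}$, which must be $0$ unless $k=1$;
\item for each test $\tau$, a number $u_\tau\in R^{-2}\Z\cap[-R,R]$, which must be $0$ unless $k\in\tau$.
\end{itemize}
For a measure $h$ and a function $u$ of the action, write $h[u]=\theta^{-1}\sum_{a\in\Ac}h(a)u(a)$. Let $\ell$ be the number $h[1]-8-2k$, clipped to $[0,1]$. Define
\begin{align*}
\varphi^0(a,h)&=-8b\,h[b]+\sum_{\tau\ni k}\Big(\ell u_\tau^2-C_1R\,\big|h[u_\tau]+2z_\tau\ell u_\tau\big|\Big),\\
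\varphi(a,h)&=\varphi^0(a,h)-\Lambda\dist\big(h[1]-8-2k,[0,1]\big).
\end{align*}
The state space is $\{\mathrm{start},\mathrm{end}\}\cup\Ac$. An agent begins at $\mathrm{start}$, moves to the state named by its first action, and then stays at $\mathrm{end}$. Its reward is $\gamma^{-1}\varphi(a,h)$ in a state $a\in\Ac$, and zero otherwise. This task satisfies Assumption \ref{ass} with $L_P=0$, and it does not depend on $N$, $d$ or $M$.

A policy ensemble is now just a family of action laws $\pi^\alpha$. On any kernel $H'$,
\[
J(H',\pi)=\int\sum_a\pi^\alpha(a)\,\varphi\big(a,(H'\pi)^\alpha\big)\,d\alpha .
\]
Let $J^0$ be the same expression with $\varphi^0$ in place of $\varphi$. Since $\varphi^0$ is bounded and Lipschitz, there is a constant $C_2$, independent of $\Lambda$, such that
\begin{equation}\label{eq:static}
|J^0(H',\pi)-J^0(H'',\pi')|\le C_2\big(\|H'-H''\|+\tfrac12\|\pi-\pi'\|_1\big).
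\end{equation}
We take $\Lambda=20C_2$.

Given $\pi$, norms of functions of $(\alpha,a)$ refer to the measure $\pi^\alpha(a)\,d\alpha$, and a bar denotes the mean over the action. Put
\[
v(\pi)=v_1(\bar b),\qquad Y(\pi)=\sum_\tau\|u_\tau\|_2^2 .
\]
By Bessel's inequality, $|v(\pi)|\le1$. Call $\pi$ \emph{truthful} if every agent declares its own type, and call a partition \emph{pure} if each block lies in one type. For a truthful policy on $H$, or on $H_{\Qc'}$ with $\Qc'$ pure, \eqref{eq:H01} shows that $\ell=\lambda$ and $\varphi=\varphi^0$.

\begin{Lemma}\label{lem:true}
One can choose $C_1$, depending only on $\beta$, so that the following holds for every $R$ and all $\eta$ sufficiently small in terms of $R$. Every truthful $\pi$ satisfies
\begin{equation}\label{eq:true}
J(H,\pi)\le\lambda\big(|v(\pi)|^2-Y(\pi)+\tfrac1{400}\big).
\end{equation}
If $\pi$ is also constant on the blocks of a pure partition $\Qc'$, then $J(H_{\Qc'},\pi)\le\lambda(2+Y(\pi))$.
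\end{Lemma}

\begin{proof}
By Lemma \ref{lem:noise}, the cut term contributes
\[
-8\langle\bar b,H_0\bar b\rangle=-\E_x[\bar b_1T\bar b_1]-(2+\lambda)c_1(\bar b)^2\le\lambda\big(|v(\pi)|^2+5\eta\big).
\]
It has the same value on $H_{\Qc'}$ if $\pi$ is constant on the blocks of $\Qc'$. The tests always contribute at most $\lambda Y(\pi)$. This proves the last claim.

Fix a test $\tau=(\{k,l\},z)$. Write $u=u_\tau$, and let $\mathbf 1_\tau$ be the indicator of the types $k$ and $l$. Consider the self-adjoint operator $u\mapsto\phi:=\lambda^{-1}\mathbf 1_\tau H_1\bar u$ on functions of $(\alpha,a)$ supported on these types. On functions that are constant on each type, it is positive semidefinite. On functions that are linear in $x$ on each type, it acts on the coefficient vectors as
\[
-\begin{pmatrix}I&U_{kl}\\U_{lk}&I\end{pmatrix},
\]
which has eigenvalues $0$ and $-2$. It vanishes on the orthogonal complement of these two spaces. Its spectrum therefore lies in $\{-2\}\cup[0,\infty)$. Since $z\in[\beta,1-\beta]$, the function $e=\phi+2zu$ satisfies
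\[
\|e\|_2\ge2\beta\|u\|_2 .
\]

We convert this into an $L^1$ bound, assuming $u\ne0$. The function $\phi$ is affine in $x$ on each type. Khintchine's inequality thus gives $\|\phi\|_4\le C\|\phi\|_2\le C(1+\beta^{-1})\|e\|_2$, with $C$ absolute. Also $\|u\|_4^2\le R\|u\|_2$. By H\"older's inequality,
\[
\|e\|_1\ge\frac{\|e\|_2^3}{\|e\|_4^2}
\ge c_\beta\frac{\|e\|_2^3}{\|e\|_2^2+R\|u\|_2}
\ge c'_\beta\frac{\|u\|_2^2}R .
\]
The last step uses that the middle fraction increases with $\|e\|_2$, and that $\|u\|_2\le R$. Take $C_1=2/c'_\beta$. By \eqref{eq:H01}, the test contributes at most
\[
\lambda\big(\|u\|_2^2-C_1R(\|e\|_1-40\eta R)\big)\le\lambda\big(-\|u\|_2^2+40C_1R^2\eta\big).
\]
Summing over the tests and taking $\eta$ small proves \eqref{eq:true}.
\end{proof}

For a pure partition $\Qc'$, let $\Sigma_k$ be the matrix of Lemma \ref{lem:info} obtained by choosing $\alpha$ uniformly in type $k$, with $x$ its label and $Z$ its block.

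\begin{Lemma}\label{lem:spurious}
Let $R$ be large enough, and then let $\eta$ be small enough. If a pure partition $\Qc'$ has at most $M$ blocks in each type and $\|\Sigma_1\|_{\op}\ge\frac1{400}$, then some truthful policy $\pi^\sharp$ satisfies $J(H_{\Qc'},\pi^\sharp)\ge20\lambda/\theta$.
\end{Lemma}

\begin{proof}
In this proof, $C$ depends only on $\beta$. By Lemma \ref{lem:info} and \eqref{eq:n}, $\tr\Sigma_1\le n/4$. Lemma \ref{lem:pollution} provides types $k\ne l$, a unit vector $w$ and $z_0\in[\beta,1-\beta]$ with
\[
\Sigma_kw+U_{kl}\Sigma_lU_{lk}w=2z_0w .
\]
Let $\psi$ equal $\langle w,x\rangle$ on type $k$, equal $\langle U_{lk}w,x\rangle$ on type $l$, and vanish elsewhere. The function $f=E_{\Qc'}\psi$ has mean zero on each type, and
\[
v_k(f)=\Sigma_kw,\qquad v_l(f)=\Sigma_lU_{lk}w,\qquad\|f\|_2^2=z_0/4 .
\]
On the types $k$ and $l$ it follows that $H_1f=-2\lambda z_0\psi$, and hence
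\begin{equation}\label{eq:eigen}
E_{\Qc'}H_1f=-2\lambda z_0f\quad\text{on these two types.}
\end{equation}
Rescale $f$ so that $\|f\|_2^2=40/\theta$. The inequalities of Jensen and Khintchine give $\|f\|_6\le C$.

Clip $f$ to $[-R/2,R/2]$ and subtract the resulting mean on each type. This yields a function $\tilde f$, constant on blocks and of mean zero on each type, with
\[
|\tilde f|\le R,\qquad\|\tilde f-f\|_2\le4\|f\|_6^3R^{-2}\le CR^{-2}.
\]
Choose a test $\tau=(\{k,l\},z)$ with $|z-z_0|\le R^{-2}$. Under $\pi^\sharp$, each agent declares its type and obtains $u_\tau$ by rounding $\tilde f$ at random to an adjacent grid point, so that $\bar u_\tau=\tilde f$. All other variables are zero. Then $\|u_\tau-f\|_2\le CR^{-2}$.

On functions of mean zero on each type, $H_1$ has operator norm at most $8\lambda$. Together with \eqref{eq:H01} and \eqref{eq:eigen}, this gives
\[
\big\|\mathbf 1_\tau\big(\lambda^{-1}E_{\Qc'}H_0\tilde f+2zu_\tau\big)\big\|_1\le40\eta R+CR^{-2}.
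\]
Only the test $\tau$ contributes to the payoff. Therefore
\[
J(H_{\Qc'},\pi^\sharp)\ge\lambda\big(40/\theta-CR^{-2}-C_1CR^{-1}-40C_1R^2\eta\big)\ge20\lambda/\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix the constants as in the last two lemmas. By \eqref{eq:n} and $M\le N^{1/50}$, we have $2^n\le(2M)^{23}\le C\sqrt N$. Lemma \ref{lem:graph} gives $G\in\Gc(N,d)$ with
\[
\Delta:=\|W-H\|\le C/\sqrt d .
\]
Lemma \ref{lem:noise} and \eqref{eq:n} give $\lambda\ge c\delta$. By \eqref{eq:dd}, taking $d_0$ large makes every error of size $C/\sqrt d$ an arbitrarily small multiple of $\lambda$.

Let $\pi$ be any ensemble, and let $m$ be the probability under $\pi^\alpha(a)\,d\alpha$ that the declared type is false. Obtain a truthful ensemble $\pi'$ by replacing each false action with the action that declares the true type and has all other variables zero. On $H$, every false declaration incurs a penalty of at least $\Lambda$. By \eqref{eq:static} and \eqref{eq:true},
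\begin{equation}\label{eq:master}
J(H,\pi)\le\lambda\big(|v(\pi')|^2-Y(\pi')+\tfrac1{400}\big)-(\Lambda-C_2)m .
\end{equation}

\emph{Part (i).} Inequality \eqref{eq:master} gives $V(H)\le\frac{401}{400}\lambda$. The truthful policy with all $u_\tau=0$ and with $b=x_1$ on type $1$ earns exactly $\lambda$ on $H$, and it uses nine actions. Changing it on a set of measure at most $8\cdot2^n/N$ makes it constant on each agent's interval, without adding actions. By Theorem \ref{thm:mf} and Lemma \ref{lem:stab}, the resulting local policy earns at least $\lambda-C/\sqrt d$ on $G$, while $V_N(G)\le\frac{401}{400}\lambda+C/\sqrt d$. This proves (i).

\emph{Part (ii).} Let $\Qc$ have at most $M$ blocks, and let $\pi$ be a block policy with $J_N(G,\pi)>0.01\,V_N(G)$. We show that $\pi$ is not optimal for block GMFC. For large $d_0$ we have $J(H,\pi)>\lambda/200$, so \eqref{eq:master} yields
\begin{equation}\label{eq:three}
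|v(\pi')|^2\ge\tfrac1{400},\qquad Y(\pi')\le1,\qquad m\le\frac{2\lambda}\Lambda=\frac\lambda{10C_2}.
\end{equation}

Let $\Qc'$ be the refinement of $\Qc$ by types. It is pure, and $\pi'$ is constant on its blocks. Within a block of $\Qc$, the declared type is independent of the true type. So the set of points that do not belong to the most common type of their block has measure at most $m$. A block containing measure $m'$ of this set contributes at most $4m'$ to $\|(E_\Qc-E_{\Qc'})f\|_1$ when $|f|\le1$. Hence $\|E_\Qc-E_{\Qc'}\|\le4m$, and
\begin{equation}\label{eq:close}
\|W_\Qc-H_{\Qc'}\|\le\Delta+8m .
\end{equation}
By \eqref{eq:static}, Lemma \ref{lem:true} and \eqref{eq:three},
\begin{equation}\label{eq:five}
J(W_\Qc,\pi)\le J^0(W_\Qc,\pi)\le J(H_{\Qc'},\pi')+C_2(\Delta+9m)\le5\lambda .
\end{equation}

On the other hand, let $v=v(\pi')$, and let $y$ be the mean of $x$ over the block of $\Qc'$. The function $\bar b$ of $\pi'$ is constant on these blocks. Taking expectations over type $1$,
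\[
|v|^2=\E[\bar b\,\langle v,y\rangle]\le(v^\top\Sigma_1v)^{1/2}.
\]
Thus $\|\Sigma_1\|_{\op}\ge|v|^2\ge\frac1{400}$, and Lemma \ref{lem:spurious} provides $\pi^\sharp$. The last term of $\varphi$ is $(\Lambda/\theta)$-Lipschitz in the mass of $h$. By \eqref{eq:static}, \eqref{eq:three} and \eqref{eq:close},
\[
J(W_\Qc,\pi^\sharp)\ge\frac{20\lambda}\theta-\Big(C_2+\frac\Lambda\theta\Big)(\Delta+8m)\ge\frac{4\lambda}\theta-2\lambda>5\lambda .
\]
By Lemma \ref{lem:avg}, some block policy for $\Qc$ has this same payoff on $W_\Qc$. In view of \eqref{eq:five}, $\pi$ is not optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $d\ge C\eps^{-2}$, the partition into single agents has loss at most $\eps$ by \eqref{eq:loss}, so $M^*\le N$. If $M=\lceil(2N/d)^{C/\eps^2}\rceil$ is at most $N$, then $M$ blocks suffice by Theorem \ref{thm:upper}. This proves the upper bound.

For the task of Theorem \ref{thm:lower}, taking $\eps$ small ensures that $d\ge d_0$. Then either $M^*>N^{1/50}$ or $0.99\,c\,\delta(N,d,M^*)\le\eps$. For small $\eps$, the second alternative gives $\log M^*\ge c'\eps^{-2}\log(2N/d)$.
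\end{proof}

\begin{Remark}
Combining Theorem \ref{thm:lower} with \eqref{eq:loss}, \eqref{eq:dd} and the entropy argument shows that
\[
\max_{G\in\Gc(N,d)}\ \min_{|\Qc|\le M}\|W-W_\Qc\|\asymp\delta(N,d,M)
\]
for large $d$ and $M\le N^{1/50}$. For $d=N$ this is the order given by \cite{FK,CF}.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:oblivious}}

Here one group of agents must send a prescribed pattern of weak signals to a second group. Different patterns require different divisions of the first group.

\begin{proof}[Proof of Theorem \ref{thm:oblivious}]
Let $q$ be the least even integer with $q\ge12\sqrt{\log(2M)}$, and let $n=q^2$. Divide $\Ic$ into four quarters. The first consists of equal intervals of \emph{senders} $x\in\{\pm1\}^{[q]^2}$, and the second of equal intervals of \emph{receivers} $j=(j_1,j_2)\in[q]^2$. Call the other two quarters $A$ and $B$. With $\ell_i(j)=\frac12+\frac{j_i}{2q}$, let the nonzero values of the symmetric kernel $H$ be
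\[
H(A,A)=1,\qquad H(A,j)=\frac{\ell_1(j)}{10},\qquad H(B,j)=\frac{\ell_2(j)}{10},\qquad H(x,j)=\frac{1+x_j}{20}.
\]
The degree $H1$ is a constant in $[\frac14,\frac12]$ on $A$, and it is less than $\frac18$ elsewhere.

All agents start in the same state and choose $b=\pm1$. The state at time $1$ records $b$ and a flag, which is raised with probability $\min\{1,L_P/2\}(\|h\|_1-\frac18)_+$. After time $1$ the agents move to an absorbing state. Only agents in $A$ are flagged, with a probability $\kappa'\ge\min\{1,L_P/2\}/8$.

At time $1$, define an agent's \emph{signature} as $y(h)=(\|h\|_1,h(\text{flagged}))\in\R^2$. It does not depend on the policy. Receiver $j$ has signature $\frac1{40}(\frac12+\ell_1(j)+\ell_2(j),\ \kappa'\ell_1(j))$, and all other signatures have second coordinate $0$ or $\kappa'/4$. Hence each receiver signature has distance at least $c/q$ from every other signature, where $c$ depends only on $L_P$.

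Let $\sigma\in\{\pm1\}^{[q]^2}$ have zero row sums and zero column sums. Regard it as a function on the finite set $\mathcal Y$ of signatures, equal to zero on those not belonging to receivers. Put $t(h)=\sum_sh(s)b(s)$, where $b(s)$ is the sign recorded in $s$, or zero if there is none. Let
\[
\lambda=\frac1{80n}\,\E\Big|\sum_jx_j\Big|\in\Big[\frac1{160q},\frac1{80q}\Big].
\]
The only reward is paid at time $1$, and equals $\gamma^{-1}$ times
\[
\varphi_\sigma(h)=\max_{y\in\mathcal Y}\big\{\sigma(y)t(h)-C_3|y(h)-y|\big\}-2(|t(h)|-\lambda)_+ ,
\]
where $C_3=1/(40c)$. These rewards are bounded and Lipschitz, uniformly in $q$ and $\sigma$. Suppose that $y(h)=y\in\mathcal Y$. Every term of the maximum with a different value of $\sigma$ is at most $|t(h)|-2\lambda$. It follows that $\varphi_\sigma(h)\le\sigma(y)t(h)$, with equality when $|t(h)|\le\lambda$.

Let the senders play the sign of $\langle\sigma,x\rangle$, breaking ties at random, and let all other agents play fair signs. Then $t=\sigma_j\lambda$ at receiver $j$, and $t=0$ elsewhere. Hence $V(H)\ge\lambda/4\ge1/(640q)$.

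Now fix a partition with at most $M$ blocks, and let $\Sigma$ be the matrix of Lemma \ref{lem:info} for a uniformly chosen sender. The vector $\sigma$ is orthogonal to $1$, $\ell_1$ and $\ell_2$. So if $t_j$ denotes the value of $t$ at receiver $j$, every block policy $\pi$ satisfies
\[
J(H,\pi)\le\frac1{4n}\sum_j\sigma_jt_j=\frac{\E[\bar b\,\langle\sigma,x\rangle]}{320n}\le\frac{(\sigma^\top\Sigma\sigma)^{1/2}}{320n},
\]
where the expectation is over senders. Tile $[q]^2$ by $2\times2$ squares, and independently give each square one of its two checkerboard patterns at random. This random $\sigma$ has zero row and column sums, and $\E[\sigma\sigma^\top]\preceq4I$. By Lemma \ref{lem:info}, some outcome has $\sigma^\top\Sigma\sigma\le8\log M$. For the corresponding task, every block policy earns at most $1/(1280q)$ on $H$.

Finally, $2^n\le(2M)^C\le C\sqrt N$ when $M$ is at most a small enough power of $N$. Lemma \ref{lem:graph} gives $G\in\Gc(N,N)$, independent of $\sigma$, with $\|W-H\|\le C/\sqrt N$. By Theorem \ref{thm:mf} and Lemma \ref{lem:stab}, every block policy has loss at least $1/(1280q)-C/\sqrt N$. For large $N$ this is at least $c/\sqrt{\log(2M)}$.
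\end{proof}

\subsection{Proof of Theorem \ref{thm:penalized}}

\begin{proof}[Proof of Theorem \ref{thm:penalized}]
Apply Lemma \ref{lem:stab} with the kernel $W$ and the fields generated by a block policy $\pi$ on $W_\Qc$. This gives $\underline J_\Qc(\pi)\le J(W,\pi)$. By Theorem \ref{thm:mf}, and after rescaling $\eps$, it suffices to find $\Qc$ and a block policy $\tilde\pi$ with $\underline J_\Qc(\tilde\pi)\ge V(W)-C\eps$.

Let $\pi^*$ be a local policy attaining $V(W)$, with flow $(\mu_t)$ and fields $h_t=W\mu_t$. Put $t_0=\lceil\log(1/\eps)/\log(1/\gamma)\rceil$. Group the agents by rounding down all coordinates of $(\mu^i_t,h^i_t)_{t<t_0}$ to multiples of $\eps/|\Sc|$. The resulting partition $\Qc$ has at most
\[
(1+|\Sc|/\eps)^{2|\Sc|t_0}\le\exp\big(C\log^2(1/\eps)\big)
\]
blocks. For $t<t_0$,
\[
\|W_\Qc\mu_t-h_t\|_1\le\|E_\Qc\mu_t-\mu_t\|_1+\|E_\Qc h_t-h_t\|_1\le2\eps ,
\]
and later times contribute at most $C\eps$ to the discounted sums of these quantities.

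Let $(\mu'_t)$ be the flow of $\pi^*$ on $W_\Qc$. Lemma \ref{lem:stab} gives
\[
J(W_\Qc,\pi^*)\ge V(W)-C\eps,\qquad\sum_t\gamma^t\|\mu'_t-\mu_t\|_1\le C\eps .
\]
By Lemma \ref{lem:avg}, a block policy $\tilde\pi$ has the same payoff on $W_\Qc$ and has flow $\tilde\mu_t=E_\Qc\mu'_t$. Then $\sum_t\gamma^t\|\tilde\mu_t-\mu_t\|_1\le C\eps$. Since
\[
\|(W-W_\Qc)\tilde\mu_t\|_1\le2\|\tilde\mu_t-\mu_t\|_1+\|h_t-W_\Qc\mu_t\|_1,
\]
the penalty of $\tilde\pi$ in \eqref{eq:pen} is at most $C\eps$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz tasks with $\gamma(1+L_P)<1$, small $\eps$ and $d\ge C\eps^{-2}$, block GMFC with averaged weights needs $\log M\asymp\min\{\log N,\eps^{-2}\log(2N/d)\}$ in the worst case. On sparse graphs of large degree, the mean-field approximation remains accurate and few distinct policies are needed. The step that fails is optimization over the averaged model, and a penalty on the averaging error repairs it for suitable task-dependent blocks.

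Three questions remain open. Our hard task was built for the proof and has a large, though fixed, action space; we do not know whether a standard model, such as the SIS example of \cite{HWYZ}, shows the same behavior. We have not treated the range $\gamma(1+L_P)\ge1$. Finally, it would be useful to identify classes of sparse graphs on which the partition of Theorem \ref{thm:penalized} can be found efficiently.

\end{document}
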